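\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Convergence of Bregman ADMM for Nonconvex Composite Problems\\
under Sharp Error Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman alternating direction method with multipliers (BADMM) is widely
used for nonconvex composite problems. Wang, Xu and Xu proved that its bounded
sequences have finite length and converge to stationary points when the
objective is sub-analytic and all subproblems are solved exactly. We remove the
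exactness requirement and determine how large the errors may be. Suppose that
the errors are summable and bounded by a nonincreasing sequence $(E_k)$. Then
finite length is guaranteed if and only if $\sum_kE_k<\infty$, and convergence
is guaranteed if and only if $E_k\le k^{-1+o(1)}$. In particular, BADMM
converges under summable errors of order $1/k$, although its length can then be
infinite. In contrast with the convex case, summability alone is not enough,
even for the classical ADMM and a polynomial objective on a cube. The proof
beyond the finite-length regime rests on a displacement estimate derived from
Thom stratifications.
\end{abstract}

\section{Introduction}

Regularized models in signal processing and statistical learning often have the
form
\begin{align}\label{p1}
\min\ f(x)+g(y)\qquad \mathrm{s.t.}\quad Ax=By,
\end{align}
where $A\in\R^{m\times n_1}$, $B\in\R^{m\times n_2}$, the loss $f$ is smooth,
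and the regularizer $g$ may be nonconvex, discontinuous and extended-valued.
For a penalty $\alpha>0$ and convex kernels $\phi,\psi$ with Bregman distances
$\triangle_\phi,\triangle_\psi$, put
\begin{align*}
L_\alpha(x,y,p)&=f(x)+g(y)+\langle p,Ax-By\rangle+\frac\alpha2\|Ax-By\|^2,\\
Y_k(y)&=L_\alpha(x^k,y,p^k)+\triangle_\psi(y,y^k),\\
X_k(x)&=L_\alpha(x,y^{k+1},p^k)+\triangle_\phi(x,x^k).
\end{align*}
One step of BADMM minimizes $Y_k$, then minimizes $X_k$, and then updates the
multiplier. The classical ADMM is the case $\phi=\psi=0$.

Unless they have closed forms, the two minimizers can only be approximated. Call
$u$ an \emph{$\varepsilon$-minimizer} of a function $h$ if $\inf h$ is finite
and there is $u'$ with $\|u-u'\|\le\varepsilon$ and
$h(u')\le\inf h+\varepsilon^2$. This allows errors both in distance and in
value. Given tolerances $\varepsilon_k\ge0$, we study the scheme
\begin{align}
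&y^{k+1}\ \text{is an $\varepsilon_k$-minimizer of}\ Y_k,\label{A1}\\
&x^{k+1}\ \text{is an $\varepsilon_k$-minimizer of}\ X_k,\label{A2}\\
&\|p^{k+1}-p^k-\alpha(Ax^{k+1}-By^{k+1})\|\le\varepsilon_k.\label{A3}
\end{align}
A sequence $z^k=(x^k,y^k,p^k)$ satisfying \eqref{A1}--\eqref{A3} is called a
\emph{run}. We write $R_k=\sum_{j\ge k}\varepsilon_j^2$.

For convex problems the effect of errors is well understood. Building on
Rockafellar's proximal point theory \cite{roc}, Eckstein and Bertsekas
\cite{eb} showed that ADMM still converges when the distances to the exact
minimizers are summable.

For nonconvex problems, convergence of the exact method was established in
\cite{hlr,lp,wxx}. Our starting point is the theorem of Wang, Xu and Xu
\cite{wxx}. It states that if $A$ has full row rank, $f+g$ is sub-analytic,
$\alpha$ is large, and certain smoothness and strong convexity conditions hold,
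then every bounded run with $\varepsilon_k\equiv0$ has finite length and
converges to a stationary point. Later work treats several blocks
\cite{wcx,wyz}, rates \cite{bn}, tight penalty bounds \cite{tp}, and weaker
conditions on the constraints \cite{wyz,lycm}.

Less is known about convergence of the whole sequence in the presence of errors.
The Kurdyka-{\L}ojasiewicz (K-L) method accommodates relative errors, which are
bounded by a multiple of the current step \cite{abs,lycm}. It also accommodates
summable errors in the optimality condition, as long as the merit function
still decreases sufficiently at every step \cite{fgp}. The errors in
\eqref{A1}--\eqref{A3} destroy this decrease. For errors of that kind, the
closest result we know is that of Sun, Jiang, Cheng and Zhu \cite{sjcz}, whose
framework includes an inexact nonconvex ADMM; see also \cite{qmlm}. Their
hypothesis amounts to
\begin{align}\label{old}
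R_k=O(k^{-\gamma})\quad\text{for some }\gamma>1,
\end{align}
the discrete form of a condition used for perturbed gradient flows
\cite{ht,cj}. These arguments all obtain convergence from finite length.

We prove three results under the hypotheses of \cite{wxx}. First, finite length
persists whenever the tolerances have a nonincreasing summable majorant
(Theorem \ref{T1}). This covers $\varepsilon_k=1/(k\log^2k)$, which violates
\eqref{old}. Second, and this is the main result, bounded runs converge to
stationary points if the tolerances are summable and $R_k=O(k^{-\gamma})$ for
every $\gamma<1$ (Theorem \ref{T2}). The length may be infinite in this regime,
so no finite-length argument can reach it. The proof also covers some errors
that are not summable, such as zero-mean noise of size $1/k$. Third, both
results are optimal among conditions given by a nonincreasing bound on summable
tolerances (Theorem \ref{T3}). In particular, the theorem of Eckstein and
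Bertsekas does not extend to semi-algebraic nonconvex problems.

Our descent estimate is a perturbed form of the one in \cite{lp,wxx}, and
summation over dyadic time intervals is a classical device for gradient systems
(see \cite{ht}). Convergence without finite length is known for gradient and
subgradient methods with vanishing step sizes \cite{tad,ls}. From Lai and Song
\cite{ls} we take the idea of bounding the diameter of a sequence by means of
neighborhoods of strata whose radii are different powers of a small parameter.
The new ingredients here are Lemma \ref{L5}, a displacement estimate that needs
neither a continuous objective nor a Euclidean gradient step, and Lemma
\ref{L4}, which makes that estimate applicable to BADMM.

Section II collects the tools and the assumptions. Section III contains the
convergence proofs. Section IV gives two examples which show that the error
criteria are sharp.

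\section{Preliminaries}

Norms are Euclidean norms or the induced operator norms. The letters $c$ and $C$
denote positive constants that may change from line to line. They may depend on
the problem and on the run, but not on the iteration index. We write
$u\asymp v$ if $cv\le u\le Cv$, and we set $\dist(z,\emptyset)=+\infty$.

\subsection{Subdifferentials}

Let $h$ be proper and lower semicontinuous. We denote its Fr\'echet and limiting
subdifferentials by $\widehat\partial h$ and $\partial h$, and use the following
standard facts \cite{rw}.
\begin{itemize}
\item Every $v\in\partial h(u)$ is a limit of vectors
$v_i\in\widehat\partial h(u_i)$ with $(u_i,h(u_i))\to(u,h(u))$. The graph of
$\partial h$ is closed under this kind of convergence.
\item If $u$ minimizes $h+\tau\|\cdot-u\|$, then $\partial h(u)$ contains a
vector of norm at most $\tau$.
\item (Ekeland's principle.) If $h(u')\le\inf h+\varepsilon^2$, then there is
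$\tilde u$ with $\|\tilde u-u'\|\le\varepsilon$ that minimizes
$h+\varepsilon\|\cdot-\tilde u\|$.
\end{itemize}

\begin{definition}
A point $z^*=(x^*,y^*,p^*)$ is \emph{stationary} if
\[
\nabla f(x^*)+A^\top p^*=0,\qquad B^\top p^*\in\partial g(y^*),\qquad Ax^*=By^*.
\]
Equivalently, $0\in\partial L_0(z^*)$, where
$L_0(x,y,p)=f(x)+g(y)+\langle p,Ax-By\rangle$.
\end{definition}

\subsection{Kurdyka-{\L}ojasiewicz inequality and stratifications}

We use sub-analytic sets in the standard sense of \cite{bm}. A function is
sub-analytic if its graph is. Bounded sub-analytic sets belong to the o-minimal
structure $\R_{\rm an}$, so any bounded set defined from them by a first-order
formula is again sub-analytic \cite{dm}. This applies to closures, tangent
spaces, distance functions and normalized subgradients.

In this subsection $G:\R^N\to\R\cup\{+\infty\}$ is a proper lower semicontinuous
function whose graph $\Gamma\subset\R^{N+1}$ is bounded and sub-analytic. We
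need three known results.
\begin{itemize}
\item[(F1)] \emph{{\L}ojasiewicz inequality} \cite{bm}. Let $h_1,h_2$ be
continuous sub-analytic functions on a compact sub-analytic set. If $h_1$
vanishes wherever $h_2$ does, then $|h_1|\le C|h_2|^\sigma$ for some
$C,\sigma>0$.
\item[(F2)] \emph{K-L inequality} \cite{bdls}. There are $\theta\in(1/2,1)$ and
$C$ such that $|G(z)|^\theta\le C\|v\|$ whenever $v\in\partial G(z)$ and
$|G(z)|$ is small enough. (The desingularizing function in \cite{bdls} is
definable in $\R_{\rm an}$, so its Puiseux expansion gives this power form.)
\item[(F3)] \emph{Thom stratification} \cite{loi1,loi2}. Let $h$ be a continuous
sub-analytic function on a compact sub-analytic set $Z$, and let finitely many
sub-analytic subsets of $Z$ be given. Then $Z$ has a finite partition into
sub-analytic $C^1$ submanifolds, called strata, with the following properties.
Each given subset is a union of strata. For each stratum $S$, the set
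$\overline S\setminus S$ is a union of strata of lower dimension, and $h|_S$ is
$C^1$ of constant rank. If points $u_i$ of a stratum $S'$ tend to $u\in S$ and
$\ker d(h|_{S'})(u_i)\to V$, then $\ker d(h|_S)(u)\subset V$.
\end{itemize}
We shall use (F3) in the following quantitative form.

\begin{lemma}\label{geo}
Suppose that $\Sigma=\{z:(z,0)\in\overline\Gamma\}$ is nonempty. There are
compact sets
$\emptyset=\Sigma_{-1}\subset\Sigma_0\subset\dots\subset\Sigma_N=\Sigma$,
orthogonal projectors $P_{\bar z}$ for $\bar z\in\Sigma$, and constants $C>0$,
$\sigma\in(0,1]$ such that
\begin{align}\label{G1}
\dist(z,\Sigma)\le C|G(z)|^\sigma\qquad(z\in\mathrm{dom}\,G).
\end{align}
Moreover, for $\bar z\in\Sigma_j\setminus\Sigma_{j-1}$ and
$d_j(\bar z)=\min\{1,\dist(\bar z,\Sigma_{j-1})\}$,
\begin{align}
d_j(\bar z)\,\|(I-P_{\bar z})(z-\bar z)\|&\le C\|z-\bar z\|^{1+\sigma}
&&(z\in\Sigma_j),\label{G2}\\
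d_j(\bar z)\,\|P_{\bar z}v\|&\le C(\|z-\bar z\|+|G(z)|)^\sigma\|v\|
&&(v\in\partial G(z)).\label{G3}
\end{align}
\end{lemma}

\begin{proof}
Apply (F3) to $Z=\overline\Gamma$, with $h$ the last coordinate and with the
subsets $\Gamma$ and $\Sigma\times\{0\}$. Let $\Sigma_j\times\{0\}$ be the union
of the strata in $\Sigma\times\{0\}$ of dimension at most $j$. Then $\Sigma_j$
is compact, and near each $\bar z\in\Sigma_j\setminus\Sigma_{j-1}$ it coincides
with a single stratum. Let $P_{\bar z}$ project onto the tangent space of that
stratum. Inequality \eqref{G1} is (F1) on $\overline\Gamma$.

For \eqref{G2}, take the closure of the set of tuples
\[
(\bar z,P,z,n)=\Big(\bar z,P_{\bar z},z,\frac{z-\bar z}{\|z-\bar z\|}\Big),
\qquad \bar z\in\Sigma_j\setminus\Sigma_{j-1},\quad
z\in\Sigma_j\setminus\{\bar z\}.
\]
At a point of this closure with $z=\bar z\notin\Sigma_{j-1}$, we have
$P=P_{\bar z}$, and $n$ is tangent because it is a limit of secants of a $C^1$
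manifold. Thus $d_j(\bar z)\|(I-P)n\|$ vanishes wherever $\|z-\bar z\|$ does, and
(F1) applies.

For \eqref{G3}, take the closure of the set of tuples
\[
(\bar z,P,z,h,n)=(\bar z,P_{\bar z},z,G(z),v/\|v\|),\qquad
\bar z\in\Sigma_j\setminus\Sigma_{j-1},\quad 0\ne v\in\widehat\partial G(z).
\]
Consider a point of this closure with $z=\bar z\notin\Sigma_{j-1}$ and $h=0$.
Then $P=P_{\bar z}$ and $n=\lim v_i/\|v_i\|$, where
$v_i\in\widehat\partial G(z_i)$ and $(z_i,G(z_i))\to(\bar z,0)$. We may assume
that these points lie in one stratum $S'\subset\Gamma$ and that the kernels of
$d(h|_{S'})$ at them converge. If $(u,0)$ belongs to the $i$th kernel, there is a
curve $z(t)=z_i+tu+o(t)$, defined for $t$ of both signs, with
$G(z(t))=G(z_i)+o(t)$. Hence $\langle v_i,u\rangle=0$. By (F3), $Pn=0$. So
$d_j(\bar z)\|Pn\|$ vanishes wherever $\|z-\bar z\|+|h|$ does, and (F1) gives
\eqref{G3} for Fr\'echet subgradients. Limiting subgradients follow by passing
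to the limit. Since all the sets are bounded, we may use the smallest of the
finitely many exponents.
\end{proof}

\subsection{Bregman distance}

For a differentiable convex function $\phi$, we write
\[
\triangle_\phi(u,u')=\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle.
\]
This is nonnegative and convex in $u$, and it is at least
$\frac\mu2\|u-u'\|^2$ if $\phi$ is $\mu$-strongly convex. Note also that
$\triangle_\phi(\cdot,u')-\triangle_\phi(\cdot,u'')$ is affine, with gradient
$\nabla\phi(u'')-\nabla\phi(u')$.

\subsection{Basic assumption}

\begin{assumption}\label{j1}
The function $g$ is proper and lower semicontinuous, $\phi$ and $\psi$ are
convex, and the following hold for some $\mu_0,\mu_1>0$.
\begin{itemize}
\item[(a)] $AA^\top\succeq\mu_0I$, and $\psi+\frac12\|B\cdot\|^2$ is strongly
convex.
\item[(b)] One of $f+\frac\alpha2\|A\cdot\|^2$ and $\phi$ is $\mu_1$-strongly
convex.
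\item[(c)] The function $(x,y)\mapsto f(x)+g(y)$ is sub-analytic, and
$\nabla f,\nabla\phi,\nabla\psi$ are Lipschitz with constants
$\ell_f,\ell_\phi,\ell_\psi$.
\item[(d)] $\alpha\mu_0\mu_1>2(\ell_f+2\ell_\phi)^2$.
\end{itemize}
\end{assumption}

Condition (a) includes both cases treated in \cite{wxx}, namely $B$ injective
and $\psi$ strongly convex. Condition (d) follows from the requirement
$\alpha\mu_0\mu_1>4((\ell_f+\ell_\phi)^2+\ell_\phi^2)$ imposed there.

We consider two criteria for the tolerances:
\begin{align}
&\sum_{n\ge0}(2^nR_{2^n})^{1/2}<\infty,\tag{L}\label{cL}\\
&\sum_{k\ge0}\varepsilon_k<\infty\quad\text{and}\quad
R_k=O(k^{-\gamma})\ \text{ for every }\gamma<1.\tag{C}\label{cC}
\end{align}
Condition \eqref{old} implies \eqref{cL}. In turn, \eqref{cL} implies
\eqref{cC}, by the Cauchy--Schwarz inequality on each dyadic interval. Both
criteria are preserved by sums, constant multiples and fixed index shifts of the
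tolerance sequence.

\section{Convergence Analysis}

Assumption \ref{j1} is in force throughout this section. We first replace a run
by a nearby sequence that satisfies approximate optimality conditions. Write
$r^k=Ax^k-By^k$. We call $(z^k)$ a \emph{regular run with tolerances} $\tau_k$
if, for all $x,y$ and $k$,
\begin{align}
Y_k(y^{k+1})&\le Y_k(y)+\tau_k\|y-y^{k+1}\|,\label{R1}\\
X_k(x^{k+1})&\le X_k(x)+\tau_k\|x-x^{k+1}\|,\label{R2}\\
p^{k+1}&=p^k+\alpha r^{k+1}+e_p^k,\qquad\|e_p^k\|\le\tau_k.\label{R3}
\end{align}

\begin{lemma}\label{L1}
Put $\varepsilon_{-1}=0$. For every run $(z^k)$ there is a regular run
$(\tilde z^k)$ with tolerances $\tau_k=C(\varepsilon_k+\varepsilon_{k-1})$ such
that $\|\tilde z^k-z^k\|\le4\varepsilon_{k-1}$.
\end{lemma}

\begin{proof}
Let $\tilde z^0=z^0$ and $\tilde p^k=p^k$. Ekeland's principle gives
$\tilde y^{k+1}$ and $\tilde x^{k+1}$, within $2\varepsilon_k$ of $y^{k+1}$ and
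$x^{k+1}$, that satisfy \eqref{R1} and \eqref{R2} for the original functions
$Y_k,X_k$ with tolerance $\varepsilon_k$. Forming $Y_k$ and $X_k$ from the new
sequence changes them by affine functions whose gradients have norm at most
$C(\varepsilon_k+\varepsilon_{k-1})$. The left side of \eqref{A3} changes by at
most $C\varepsilon_k$.
\end{proof}

For a regular run, let $e_x^k=\nabla X_k(x^{k+1})$, so that
$\|e_x^k\|\le\tau_k$, and choose any $e_y^k\in\partial Y_k(y^{k+1})$ with
$\|e_y^k\|\le\tau_k$. By \eqref{R3},
\begin{align}
\nabla f(x^{k+1})+A^\top p^{k+1}
&=\nabla\phi(x^k)-\nabla\phi(x^{k+1})+e_x^k+A^\top e_p^k,\label{ox}\\
\partial g(y^{k+1})-B^\top p^{k+1}
&\ni\nabla\psi(y^k)-\nabla\psi(y^{k+1})+\alpha B^\top A(x^k-x^{k+1})
+e_y^k-B^\top e_p^k,\nonumber\\
r^{k+1}&=(p^{k+1}-p^k-e_p^k)/\alpha.\nonumber
\end{align}
Define the Lipschitz map $M$ and the error vector $e^k$ by
\[
M(z)=\big(\nabla\phi(x),\ \nabla\psi(y)+\alpha B^\top Ax,\ -p/\alpha\big),\qquad
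e^k=\big(e_x^k+A^\top e_p^k,\ e_y^k-B^\top e_p^k,\ -e_p^k/\alpha\big).
\]
The three relations then read
\begin{align}\label{key}
M(z^{k+1})-M(z^k)=-v^{k+1}+e^k,\qquad v^{k+1}\in\partial L_0(z^{k+1}),\qquad
\|e^k\|\le C\tau_k.
\end{align}
Put $\delta_k=\|x^k-x^{k-1}\|$ and, for $k\ge2$,
\[
\bar\tau_k=\tau_k+\tau_{k-1}+\tau_{k-2},\qquad T_k=\sum_{j\ge k}\bar\tau_j^2,
\qquad
s_k=\big(\delta_{k+1}^2+\delta_k^2+\delta_{k-1}^2
+\triangle_\psi(y^{k+1},y^k)+\bar\tau_k^2\big)^{1/2}.
\]

\begin{lemma}\label{L2}
Let $(z^k)$ be a bounded regular run with $\sum\tau_k^2<\infty$. There are
$L^*\in\R$ and a nonincreasing sequence $H_k\to0$ such that, for $k\ge2$,
\begin{align}
\|z^{k+1}-z^k\|+\|v^{k+1}\|&\le Cs_k,\label{D1}\\
cs_k^2&\le H_k-H_{k+1},\label{D2}\\
|L_0(z^{k+1})-L^*-H_{k+1}|&\le C(s_k^2+T_{k+1}).\label{D3}
\end{align}
If $(z^k)$ converges, its limit is stationary.
\end{lemma}

\begin{proof}
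Subtracting two consecutive instances of \eqref{ox} gives, for $k\ge1$,
\begin{align}\label{dp}
\sqrt{\mu_0}\,\|p^{k+1}-p^k\|\le(\ell_f+\ell_\phi)\delta_{k+1}
+\ell_\phi\delta_k+C(\tau_k+\tau_{k-1}).
\end{align}
Hence $p^{k+1}-p^k$, $r^{k+1}$ and $r^k$ are $O(s_k)$, and so is
$B(y^{k+1}-y^k)=A(x^{k+1}-x^k)-r^{k+1}+r^k$. By (a),
\[
\|y^{k+1}-y^k\|^2\le C\big(\triangle_\psi(y^{k+1},y^k)
+\|B(y^{k+1}-y^k)\|^2\big)\le Cs_k^2.
\]
Together with \eqref{key}, this proves \eqref{D1}.

Next, the three updates satisfy
\begin{align*}
L_\alpha(x^k,y^{k+1},p^k)+\triangle_\psi(y^{k+1},y^k)
&\le L_\alpha(z^k)+C\tau_ks_k,\\
L_\alpha(x^{k+1},y^{k+1},p^k)+\tfrac{\mu_1}2\delta_{k+1}^2
&\le L_\alpha(x^k,y^{k+1},p^k)+\tau_ks_k,\\
L_\alpha(z^{k+1})&\le L_\alpha(x^{k+1},y^{k+1},p^k)
+\tfrac1\alpha\|p^{k+1}-p^k\|^2+C\tau_ks_k.
\end{align*}
The first and third lines follow from \eqref{R1} and \eqref{R3}. The second
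follows from \eqref{R2} if $\phi$ is $\mu_1$-strongly convex. In the other case
of (b), it follows from the strong convexity of $X_k$ and $\|e_x^k\|\le\tau_k$.

Set
\[
\beta_0=\frac{(\ell_f+2\ell_\phi)\ell_\phi}{\alpha\mu_0},\qquad
\beta_1=\frac{(\ell_f+2\ell_\phi)(\ell_f+\ell_\phi)}{\alpha\mu_0},\qquad
3\nu=\frac{\mu_1}2-\beta_0-\beta_1.
\]
Then $\nu>0$ by (d). From \eqref{dp} and the Cauchy--Schwarz inequality,
\[
\tfrac1\alpha\|p^{k+1}-p^k\|^2\le\beta_1\delta_{k+1}^2+\beta_0\delta_k^2
+C\bar\tau_ks_k.
\]
Let $\hat L_k=L_\alpha(z^k)+(\beta_0+2\nu)\delta_k^2+\nu\delta_{k-1}^2$. Adding
the inequalities above and using Young's inequality, we get
\begin{align*}
\hat L_{k+1}&\le\hat L_k-\nu(\delta_{k+1}^2+\delta_k^2+\delta_{k-1}^2)
-\triangle_\psi(y^{k+1},y^k)+C\bar\tau_ks_k\\
&\le\hat L_k-cs_k^2+C_0\bar\tau_k^2
\end{align*}
for some $C_0>0$. Thus $\hat L_k+C_0T_k$ is nonincreasing. It is bounded below,
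because $L_\alpha$ is lower semicontinuous and the run is bounded. Let $L^*$ be
its limit and put $H_k=\hat L_k+C_0T_k-L^*$. This gives \eqref{D2}. Inequality
\eqref{D3} follows from $0\le\hat L_{k+1}-L_0(z^{k+1})\le Cs_k^2$.

In particular, $s_k\to0$, $v^k\to0$ and $L_0(z^k)\to L^*$. If $z^k\to z^*$, then
\eqref{R1} with $y=y^*$ gives $\limsup g(y^k)\le g(y^*)$. With lower
semicontinuity this yields $L_0(z^k)\to L_0(z^*)$, and hence
$0\in\partial L_0(z^*)$.
\end{proof}

Given such a run, fix a closed ball that contains it in its interior. Define
\begin{align}\label{defG}
G=\min\{L_0-L^*,1\}\ \text{ on the ball},\qquad G=+\infty\ \text{ outside it}.
\end{align}
Then $G$ is lower semicontinuous, and its graph is bounded and sub-analytic. For
large $k$ we have $G(z^k)=L_0(z^k)-L^*\to0$ and $v^k\in\partial G(z^k)$. So (F2)
and Lemma \ref{geo} apply to $G$.

\begin{lemma}\label{L3}
In the setting of Lemma \ref{L2}, let $u_n=(2^nH_{2^n})^{1/2}$. For all large
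$n$,
\begin{align}\label{dy}
\sum_{2^n\le k<2^{n+1}}s_k\le Cu_n,\qquad
u_{n+1}\le\tfrac12u_n+C2^{-cn}+C(2^nT_{2^n})^{1/2}.
\end{align}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{D2} and the Cauchy--Schwarz inequality.
It shows that $s_k\le C2^{-n}u_n$ for some $k\in[2^n,2^{n+1})$. For this $k$, we
use \eqref{D3}, (F2), \eqref{D1} and $s_k^2\le s_k^{1/\theta}$ to obtain
\[
H_{2^{n+1}}\le H_{k+1}\le Cs_k^{1/\theta}+CT_{k+1}
\le C(2^{-n}u_n)^{1/\theta}+CT_{2^n}.
\]
Multiply by $2^{n+1}$ and take square roots. With $c=(1/\theta-1)/2>0$ this
gives
\[
u_{n+1}\le C2^{-cn}u_n^{1/(2\theta)}+C(2^nT_{2^n})^{1/2}.
\]
Since $u_n^{1/(2\theta)}\le1+u_n$, the second inequality follows.
\end{proof}

\subsection{The case of finite length}

\begin{theorem}\label{T1}
Let Assumption \ref{j1} hold, and let $(z^k)$ be a bounded run whose tolerances
satisfy \eqref{cL}. Then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $(z^k)$ converges
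to a stationary point. Criterion \eqref{cL} holds whenever
$\varepsilon_k\le E_k$ for a nonincreasing summable sequence $(E_k)$.
\end{theorem}

\begin{proof}
Since $\sum\varepsilon_k<\infty$, it suffices to treat the regular run of Lemma
\ref{L1}. For that run, $\sum_n(2^nT_{2^n})^{1/2}<\infty$. So \eqref{dy} gives
first $\sum u_n<\infty$ and then $\sum s_k<\infty$, and Lemma \ref{L2} gives the
conclusion. For the last assertion, Cauchy condensation yields
\[
\sum_n(2^nR_{2^n})^{1/2}\le\sum_n\sum_{j\ge n}2^{(n+j)/2}E_{2^j}
\le C\sum_j2^jE_{2^j}<\infty.\qedhere
\]
\end{proof}

\begin{remark}
The two convergence theorems of \cite{wxx} are contained in the case
$\varepsilon_k\equiv0$.
\end{remark}

\subsection{The case that the length may be infinite}

Under \eqref{cC}, Lemma \ref{L3} bounds the length between times $K$ and $2K$
only by $K^{o(1)}$. We shall show that very little of this length can turn into
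net displacement. The first step concerns the map $M$. It is not monotone, but
it is strongly monotone on the set where the two smooth stationarity equations
hold.

\begin{lemma}\label{L4}
For each bounded set there are $\lambda,C>0$ with the following property. If two
points $z,z'$ of the set both satisfy
$\|Ax-By\|+\|\nabla f(x)+A^\top p\|\le\omega\le1$, then
\[
\langle M(z)-M(z'),z-z'\rangle\ge\lambda\|z-z'\|^2-C\omega.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference between the values at $z$ and at $z'$. We have
$A\Delta x=B\Delta y+O(\omega)$ and $A^\top\Delta p=-\Delta\nabla f+O(\omega)$.
Hence
\begin{align}\label{mp}
\tfrac1\alpha\|\Delta p\|^2\le\beta\|\Delta x\|^2+C\omega,\qquad
\beta:=\frac{\ell_f^2}{\alpha\mu_0}<\frac{\mu_1}2,
\end{align}
and
\[
\langle\Delta M,\Delta z\rangle=Q+\langle\Delta\nabla\psi,\Delta y\rangle
+O(\omega),\qquad
Q:=\langle\Delta\nabla\phi,\Delta x\rangle+\alpha\|A\Delta x\|^2
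-\tfrac1\alpha\|\Delta p\|^2.
\]
If $\phi$ is $\mu_1$-strongly convex, then
$Q\ge(\mu_1-\beta)\|\Delta x\|^2-C\omega$. In the other case of (b),
\[
\mu_1\|\Delta x\|^2\le-\langle\Delta p,A\Delta x\rangle
+\alpha\|A\Delta x\|^2+C\omega
\le\tfrac{3\alpha}2\|A\Delta x\|^2+\tfrac1{2\alpha}\|\Delta p\|^2+C\omega,
\]
so \eqref{mp} gives $Q\ge\frac23(\mu_1-2\beta)\|\Delta x\|^2-C\omega$. Finally,
$\langle\Delta\nabla\psi,\Delta y\rangle\ge0$, and (a) and \eqref{mp} imply
\[
\|\Delta z\|^2\le C\big(\|\Delta x\|^2
+\langle\Delta\nabla\psi,\Delta y\rangle+\omega\big).
\]
Combining these bounds proves the lemma.
\end{proof}

The next lemma is the central estimate. Near a stratum of $\Sigma$, subgradients
are almost normal to the stratum, so motion along it must come from the errors.
Motion away from it is controlled, at a finer scale, by the strata of higher
dimension.

\begin{lemma}\label{L5}
Let $G$ be as in Lemma \ref{geo}, and let $0<\lambda\le\Lambda$. There are
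$\kappa,\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, and let
finite sequences $z^k,m^k,a^k\in\R^N$ and $v^k\in\partial G(z^k)$ satisfy, for
all indices,
\begin{gather}
|G(z^k)|\le\eta,\qquad\|z^{k+1}-z^k\|\le\eta,\qquad
m^{k+1}-m^k=-v^{k+1}+a^k,\label{h1}\\
\langle m^l-m^i,z^l-z^i\rangle\ge\lambda\|z^l-z^i\|^2-\eta,\qquad
\|m^l-m^i\|\le\Lambda\|z^l-z^i\|+\eta.\label{h2}
\end{gather}
Then, for $i\le l$,
\[
\|z^l-z^i\|\le CJ(i,l)+\eta^\kappa,\qquad
J(i,l):=\sum_{k=i}^{l-1}\big(\|a^k\|+\eta^\kappa\|v^{k+1}\|\big).
\]
\end{lemma}

\begin{proof}
With $\sigma$ from Lemma \ref{geo}, put
\[
\vartheta=\frac\lambda{16\Lambda},\qquad\kappa=(\sigma/3)^{N+2},\qquad
\rho_j=\eta^{(\sigma/3)^{N+1-j}}\quad(-1\le j\le N+1).
\]
Then $\rho_{-1}=\eta^\kappa$, $\rho_{N+1}=\eta$ and
$\rho_j^\sigma=\rho_{j-1}^3$. In particular, $\eta\le\rho_{j+1}\le\rho_j^3$ for
$j\le N$. All constants below depend only on $G,\lambda,\Lambda$, and $\eta_0$
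is decreased finitely many times. We prove the following statement by downward
induction on $j=N+1,\dots,0$.

\smallskip
$(S_j)$\quad\emph{There is $C_j$ such that, if
$\dist(z^k,\Sigma_{j-1})\ge\vartheta\rho_{j-1}/2$ for all $k\in[i,l]$, then
$\|z^l-z^i\|\le C_jJ(i,l)+\rho_j$.}
\smallskip

Statement $(S_0)$ proves the lemma, since $\Sigma_{-1}=\emptyset$. Statement
$(S_{N+1})$ is vacuous, since \eqref{G1} gives
$\dist(z^k,\Sigma_N)\le C\rho_N^3<\vartheta\rho_N/2$.

Assume $(S_{j+1})$, let $[i,l]$ satisfy the hypothesis of $(S_j)$, and write
$\rho=\rho_j$. Starting from $i$, cut $[i,l]$ into consecutive pieces $[i',l']$,
where $l'$ is the first index after $i'$ with $\|z^{l'}-z^{i'}\|\ge\rho$. What
remains at the end has displacement less than $\rho$. All points of a piece lie
within $\rho+\eta\le2\rho$ of $z^{i'}$. As $J$ is additive, it suffices to prove
\begin{align}\label{piece}
J(i',l')\ge c\rho\quad\text{for each piece.}
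\end{align}

\emph{Case 1: $\dist(z^k,\Sigma_j)>\vartheta\rho$ for some $k\in[i',l']$.}
One of $z^{i'},z^{l'}$ is at distance at least $\rho/2$ from $z^k$. Move from
$k$ toward that end of the piece, and stop at the first index $k'$ with
$\|z^{k'}-z^k\|\ge\vartheta\rho/4$. All the points visited lie within
$\vartheta\rho/4+\eta\le\vartheta\rho/2$ of $z^k$, so their distance to
$\Sigma_j$ is at least $\vartheta\rho/2$. Applying $(S_{j+1})$ to the interval
between $k$ and $k'$ gives
\[
\vartheta\rho/4\le C_{j+1}J(i',l')+\rho^3,
\]
which implies \eqref{piece}.

\emph{Case 2: $\dist(z^k,\Sigma_j)\le\vartheta\rho$ for all $k\in[i',l']$.}
Choose $\bar z,\bar z'\in\Sigma_j$ within $\vartheta\rho$ of $z^{i'},z^{l'}$,
respectively. The hypothesis of $(S_j)$ gives
$d_j(\bar z)\ge\vartheta\rho_{j-1}/4$, and in particular
$\bar z\notin\Sigma_{j-1}$. Put $P=P_{\bar z}$, $\Delta z=z^{l'}-z^{i'}$ and
$\Delta m=m^{l'}-m^{i'}$. Since $\|\bar z'-\bar z\|\le4\rho$, inequality
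\eqref{G2} gives
\[
\|(I-P)\Delta z\|\le2\vartheta\rho+C\rho^{1+\sigma}/\rho_{j-1}
=2\vartheta\rho+C\rho\,\rho_{j-1}^2\le3\vartheta\rho.
\]
For $k\in[i',l']$ we have $\|z^k-\bar z\|+|G(z^k)|\le4\rho$, so \eqref{G3} gives
\[
\|Pv^k\|\le C\rho_{j-1}^2\|v^k\|\le\eta^\kappa\|v^k\|.
\]
Summing the last relation in \eqref{h1}, we get $\|P\Delta m\|\le J(i',l')$. Also
$\|\Delta m\|\le3\Lambda\rho$. Therefore \eqref{h2} yields
\[
\lambda\rho^2-\eta\le\langle P\Delta m,\Delta z\rangle
+\langle\Delta m,(I-P)\Delta z\rangle
\le2\rho J(i',l')+\tfrac9{16}\lambda\rho^2.
\]
Since $\eta\le\rho^3$, this gives $J(i',l')\ge\lambda\rho/8$, and the induction
is complete.
\end{proof}

\begin{proposition}\label{P1}
Let $(z^k)$ be a bounded regular run with $T_k=O(k^{-\gamma})$ for every
$\gamma<1$. Suppose that the errors in \eqref{key} can be written as
\[
e^k=a^k+b^{k+1}-b^k,\qquad\sum_k\|a^k\|<\infty,\qquad b^k=O(k^{-1/3}).
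\]
Then $(z^k)$ converges to a stationary point $z^*$, and
$\|z^k-z^*\|\le C\big(\sum_{j\ge k}\|a^j\|+k^{-c}\big)$.
\end{proposition}

\begin{proof}
The recurrence in \eqref{dy} gives $u_n=O(2^{\delta n})$ for every $\delta>0$.
As $H_k$ is nonincreasing, it follows that $H_k=O(k^{-3/4})$. By
\eqref{D1}--\eqref{D3}, the function $G$ of \eqref{defG} then satisfies
\begin{align}\label{small}
|G(z^k)|+\|z^{k+1}-z^k\|+\|v^k\|=O(k^{-3/8}).
\end{align}

Let $K=2^n$ be large. Consider the indices $K\le k\le2K$, and put
$\eta=K^{-1/4}$ and $m^k=M(z^k)-b^k$. Condition \eqref{h1} follows from
\eqref{key} and \eqref{small}. The vectors $\nabla f(x^k)+A^\top p^k$ and $r^k$
are components of $v^k$, so Lemma \ref{L4} applies with $\omega=CK^{-3/8}$. Since
$M$ is Lipschitz, the run is bounded and $b^k=o(\eta)$, condition \eqref{h2}
holds with $\lambda,\Lambda$ independent of $K$.

By Lemma \ref{L5}, \eqref{D1} and \eqref{dy}, for $K\le i\le l\le2K$ we have
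\[
\|z^l-z^i\|\le C\sum_{k=i}^{l-1}\|a^k\|+CK^{-\kappa/4}(1+u_n)
\le C\sum_{k=i}^{l-1}\|a^k\|+CK^{-\kappa/8},
\]
where we took $\delta=\kappa/8$. Summing over dyadic intervals gives
\[
\sup_{l\ge k}\|z^l-z^k\|\le C\sum_{j\ge k}\|a^j\|+Ck^{-\kappa/8}.
\]
Thus $(z^k)$ is a Cauchy sequence and satisfies the stated bound. Its limit is
stationary by Lemma \ref{L2}.
\end{proof}

\begin{theorem}\label{T2}
Let Assumption \ref{j1} hold, and let $(z^k)$ be a bounded run whose tolerances
satisfy \eqref{cC}. Then $(z^k)$ converges to a stationary point $z^*$, and
there are $c,C>0$ such that
\[
\|z^k-z^*\|\le C\Big(\sum_{j\ge k-1}\varepsilon_j+k^{-c}\Big)\qquad(k\ge1).
\]
Criterion \eqref{cC} holds whenever $\sum\varepsilon_k<\infty$ and
$\varepsilon_k=O(k^{-\gamma})$ for every $\gamma<1$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{P1} to the regular run of Lemma \ref{L1}, with $a^k=e^k$
and $b^k=0$. The last assertion follows from
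$R_k\le(\sup_{j\ge k}\varepsilon_j)\sum_j\varepsilon_j$.
\end{proof}

Errors that cancel one another need not be summable.

\begin{corollary}\label{noise}
Let Assumption \ref{j1} hold. Suppose that $y^{k+1}$ minimizes
$Y_k-\langle\xi_y^k,\cdot\rangle$, that $x^{k+1}$ minimizes
$X_k-\langle\xi_x^k,\cdot\rangle$, and that $p^{k+1}=p^k+\alpha r^{k+1}$. Here
$\xi^k=(\xi_x^k,\xi_y^k)$ is a martingale difference sequence with
$\|\xi^k\|\le C/(k+1)$ for a deterministic $C$. Then, almost surely on the event
that $(z^k)$ is bounded, it converges to a stationary point.
\end{corollary}

\begin{proof}
This is a regular run with $\tau_k=C/(k+1)$, so $T_k=O(1/k)$, and we may take
$e^k=(\xi^k,0)$. The martingale $\sum_kk^{1/3}e^k$ is bounded in $L^2$ and hence
converges almost surely. By summation by parts, $b^k=-\sum_{j\ge k}e^j$ exists
and is $O(k^{-1/3})$. Apply Proposition \ref{P1} with $a^k=0$.
\end{proof}

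\section{Two demonstration examples}

Both examples use the classical ADMM. Let $F$ be a polynomial on $\R^3$. Take
$A=B=I$ and $f=\phi=\psi=0$, and let $g$ equal $F$ on the cube $[-2,2]^3$ and
$+\infty$ elsewhere. Fix any
\[
\alpha\ge1+\max_{[-2,2]^3}\|\nabla^2F\|.
\]
Then Assumption \ref{j1} holds, as do the hypotheses of \cite{wxx}, and every
$Y_k$ is $1$-strongly convex.

We obtain runs by sampling paths. For a continuous, piecewise $C^1$ path $\zeta$
in the interior of the cube, define its \emph{defect} by
\[
D=\|\dot\zeta+\nabla F(\zeta)\|+\|\nabla^2F(\zeta)\|\,\|\dot\zeta\|.
\]
Put $x^k=y^k=\zeta(k/\alpha)$ and $p^k=0$. The updates of $x$ and $p$ are then
exact. With $I_k=[k/\alpha,(k+1)/\alpha]$ we have
\[
\nabla Y_k(y^{k+1})=\alpha\int_{I_k}\big(\dot\zeta+\nabla F(\zeta)\big)
+\alpha\int_{I_k}\big(\nabla F(y^{k+1})-\nabla F(\zeta)\big).
\]
The second term has norm at most
$\int_{I_k}\|\nabla^2F(\zeta)\|\|\dot\zeta\|$. By strong convexity, the distance
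from $y^{k+1}$ to the exact minimizer of $Y_k$ is therefore at most
\begin{align}\label{eps}
\varepsilon_k:=\alpha\int_{I_k}D\le\operatorname*{ess\,sup}_{I_k}D.
\end{align}
So $(z^k)$ is a bounded run, and its tolerances are summable if $\int D<\infty$.

We write $y=(a,w,t)$. In each example $\partial F/\partial t$ vanishes on two
surfaces that are close to each other. Descent increases $w$ on one surface and
decreases it on the other. A small error suffices to switch between them, and
each switch is followed by a much longer motion.

\subsection{Summable errors can prevent convergence}

\begin{proposition}\label{X1}
Let $(E_k)$ be positive and nonincreasing. Suppose that $E_K\ge K^{-\gamma}$ for
some $\gamma<1$ and infinitely many $K$. Then, for a suitable polynomial $F$,
there is a bounded run with $\varepsilon_k\le E_k$ and
$\sum\varepsilon_k<\infty$ that does not converge.
\end{proposition}

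\begin{proof}
Choose an odd integer $q\ge11$ with $1-3/q>\gamma$, and let
\[
F(a,w,t)=aw^q+3tw^{q-3}-t^3w^{q-9}.
\]
This polynomial is invariant under $(a,w,t)\mapsto(-a,-w,t)$, and its gradient
vanishes on the $a$-axis. On the surfaces $t=\pm w^3$,
\[
\nabla F=\big(w^q,\ q(a\pm2)w^{q-1},\ 0\big).
\]
Let $W>0$ be small. In the box $|a|\le1$, $0\le w\le2W$, $|t|\le8W^3$, we have
$\|\nabla F\|\le CW^{q-3}$ and $\|\nabla^2F\|\le CW^{q-6}$, with constants
independent of $W$. We use two kinds of motion in this box.

A \emph{push} follows a line segment at speed $W^{q-3}$. During a push
$D\le CW^{q-3}$, so $\int D$ is at most $C$ times the length of the segment.

A \emph{slide} follows
\[
t=\pm w^3,\qquad\dot a=-w^q,\qquad\dot w=-q(a\pm2)w^{q-1}.
\]
It takes $w$ from $W$ to $2W$ with the minus sign, and from $2W$ to $W$ with the
plus sign. Its duration is $\asymp W^{2-q}$, and it decreases $a$ by an amount
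$\asymp W^2$. During a slide
$D=|\dot t|+\|\nabla^2F\|\|\dot\zeta\|\le CW^{q+1}$, so $\int D\le CW^3$.

A \emph{loop} starts at $(a,W,-W^3)$, slides to $w=2W$, pushes $t$ to $8W^3$,
slides back to $w=W$, and pushes $t$ to $-W^3$. It lasts at most $CW^{2-q}$, has
$\int D\le CW^3$, and decreases $a$ by an amount $\asymp W^2$.

A \emph{sweep} pushes from $(\frac12,0,0)$ to $(\frac12,W,-W^3)$, repeats loops
until $a\le-\frac12$, and then pushes to $(-\frac12,0,0)$. It contains at most
$CW^{-2}$ loops, and its first and last pushes have length at most $CW$. Hence
\[
\text{duration}\le C_1W^{-q},\qquad\int D\le CW,\qquad D\le CW^{q-3}.
\]
By symmetry, there is a sweep in the opposite direction with the same bounds.

Choose large integers $K_j$ with $K_{j+1}\ge4K_j$ and
$E_{K_j}\ge K_j^{-\gamma}$, and define $W_j$ by $C_1W_j^{-q}=K_j/(2\alpha)$. In
the time interval $[K_j/(2\alpha),K_j/\alpha]$, perform one sweep with $W=W_j$,
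alternating the direction with $j$. At all other times the path rests at
$(\pm\frac12,0,0)$, where $D=0$. Then $\int D\le C\sum_jW_j<\infty$. A step $k$
that overlaps the $j$th sweep has $k<K_j$, so for $K_1$ large enough
\[
\varepsilon_k\le CK_j^{-1+3/q}\le K_j^{-\gamma}\le E_{K_j}\le E_k.
\]
All other steps are exact. The points $y^{K_j}$ alternate between
$(-\frac12,0,0)$ and $(\frac12,0,0)$, so the run does not converge.
\end{proof}

\subsection{Summable errors can produce infinite length}

\begin{proposition}\label{X2}
Let $(E_k)$ be positive and nonincreasing with $\sum E_k=\infty$, and let
$F(a,w,t)=3a^2w^2t-t^3$. Then there is a bounded run with
$\varepsilon_k\le E_k$ and $\sum\varepsilon_k<\infty$ that has infinite length.
\end{proposition}

\begin{proof}
Fix $0<a\le\frac12$ and $0<W\le a^2$, and put $U=aW$. On the rectangle with this
value of $a$ and with $0\le w\le2W$, $|t|\le2U$, we have $\|\nabla F\|\le CU^2$
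and $\|\nabla^2F\|\le CU$, with absolute constants. A push now has speed $U^2$.
It has $D\le CU^2$, and $\int D$ is at most $C$ times its length.

On the surfaces $t=\pm aw$ we have $\nabla F=\pm(6a^2w^3,\,6a^3w^2,\,0)$. A slide
keeps $a$ fixed and follows $t=\pm aw$, $\dot w=\mp6a^3w^2$ between $w=W$ and
$w=2W$. Its speed is $\asymp aU^2$, its duration is $\asymp1/(a^2U)$, and
\[
D\le6a^2w^3+|\dot t|+CU\cdot aU^2\le Ca^2U^2.
\]
Form a loop from two slides and two pushes as before. It satisfies
\begin{align}\label{loop}
\text{duration}\asymp\frac1{a^2U},\qquad\int D\le CU.
\end{align}
Let $C_2\ge1$ be such that $D\le C_2U^2$ during all pushes and slides.

For $n\ge1$ put $m_n=\min\{1,2^nE_{2^{n+1}}\}$. By Cauchy condensation,
$\sum m_n=\infty$. Replace $m_n$ by $0$ if $m_n<n^{-2}$ or $n<n_0$, where $n_0$ is
large and depends only on $\alpha$. The sum is still infinite. Define
\[
a_n=\Big(2\alpha+\sum_{1\le j\le n}m_j\Big)^{-1},\qquad
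U_n=(m_n2^{-n}/C_2)^{1/2},\qquad W_n=U_n/a_n.
\]
We have $m_na_n^2\le m_na_na_{n-1}=a_{n-1}-a_n$, so $\sum m_na_n^2<\infty$. On
the other hand, $\sum m_na_n=\infty$ by the Abel--Dini theorem. Since
$a_n\ge1/(2\alpha+n)$, we also have $\sum W_n<\infty$. For the indices with
$m_n>0$, it follows likewise that $W_n\le a_n^2$ and
$1/(a_n^2U_n)\le Cn^32^{n/2}$.

The path starts at rest at $(a_0,0,0)$. In the time interval
$[2^n/\alpha,2^{n+1}/\alpha]$ it rests if $m_n=0$. Otherwise it spends the first
half of the interval moving at constant speed along the $a$-axis from $a_{n-1}$
to $a_n$. Both $\nabla F$ and $\nabla^2F$ vanish on this axis, so there
\[
D=2\alpha\,2^{-n}(a_{n-1}-a_n)\le m_n2^{-n}.
\]
In the second half it pushes to $(a_n,W_n,-U_n)$, performs as many loops as leave
time to push back to $(a_n,0,0)$, pushes back, and rests. The two extra pushes
take time $O(1/(a_nU_n))$, so by \eqref{loop} the number of loops is
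$\asymp2^na_n^2U_n$.

Throughout the interval $D\le m_n2^{-n}\le E_{2^{n+1}}$, so \eqref{eps} gives
$\varepsilon_k\le E_k$. The integral of $D$ over the interval is at most
\[
(a_{n-1}-a_n)+CW_n+Cm_na_n^2,
\]
which is summable in $n$. During each loop $w$ rises from $W_n$ to $2W_n$ at
speed $O(U_n^2)=o(W_n)$. So each loop adds at least $W_n/2$ to the length of the
sampled sequence. The $n$th interval therefore contributes at least
$c\,2^na_n^2U_nW_n\asymp m_na_n$, and the total length is infinite.
\end{proof}

The examples and the results of Section III together give the following
characterization.

\begin{theorem}\label{T3}
Let $(E_k)$ be positive and nonincreasing. Consider all bounded runs, on all
problems satisfying Assumption \ref{j1}, whose tolerances are summable and
satisfy $\varepsilon_k\le E_k$.
\begin{itemize}
\item[(i)] All these runs have finite length if and only if
$\sum_kE_k<\infty$.
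\item[(ii)] All these runs converge if and only if $E_k=O(k^{-\gamma})$ for every
$\gamma<1$. In that case their limits are stationary.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{T1} and Proposition \ref{X2}. Part (ii)
follows from Theorem \ref{T2} and Proposition \ref{X1}.
\end{proof}

\begin{remark}
For $E_k=1/(k+1)$, the run of Proposition \ref{X2} has infinite length, yet it
converges by Theorem \ref{T2}. Summability cannot be omitted from Theorem
\ref{T2}. Indeed, for $F=0$ any sequence in the cube with
$\|y^{k+1}-y^k\|\le\varepsilon_k$ gives a run. The same example shows that the
tail sum in the error bound of that theorem is needed.
\end{remark}

\section{Conclusion}

We extended the convergence theorem of \cite{wxx} to BADMM with absolute errors
in all three updates, without strengthening its hypotheses on the problem, the
kernels or the penalty. Finite length and convergence hold together for the
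exact method, but they have different thresholds once errors are present.
Theorem \ref{T3} identifies both thresholds.

Like \cite{wxx}, we assume that $A$ has full row rank and that the run is
bounded. Our characterization is in terms of nonincreasing bounds, and we do not
have a necessary and sufficient condition on an individual irregular tolerance
sequence. We also leave open whether Corollary \ref{noise} remains true for
zero-mean noise of size $k^{-\gamma}$ with any $\gamma>1/2$.

\begin{thebibliography}{99}

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent
methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137,
pp. 91--129, 2013.

\bibitem{bm} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic
sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, pp. 5--42, 1988.

\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke
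subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18,
pp. 556--572, 2007.

\bibitem{bn} R. I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction
method of multipliers in the nonconvex setting: convergence analysis and
rates,'' \emph{Math. Oper. Res.}, vol. 45, pp. 682--712, 2020.

\bibitem{cj} R. Chill and M. A. Jendoubi, ``Convergence to steady states in
asymptotically autonomous semilinear evolution equations,'' \emph{Nonlinear
Anal.}, vol. 53, pp. 1017--1039, 2003.

\bibitem{dm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal
structures,'' \emph{Duke Math. J.}, vol. 84, pp. 497--540, 1996.

\bibitem{eb} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford
splitting method and the proximal point algorithm for maximal monotone
operators,'' \emph{Math. Program.}, vol. 55, pp. 293--318, 1992.

\bibitem{fgp} P. Frankel, G. Garrigos, and J. Peypouquet, ``Splitting methods
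with variable metric for Kurdyka--{\L}ojasiewicz functions and general
convergence rates,'' \emph{J. Optim. Theory Appl.}, vol. 165, pp. 874--900, 2015.

\bibitem{hlr} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of
alternating direction method of multipliers for a family of nonconvex
problems,'' \emph{SIAM J. Optim.}, vol. 26, pp. 337--364, 2016.

\bibitem{ht} S.-Z. Huang and P. Tak\'a\v{c}, ``Convergence in gradient-like
systems which are asymptotically autonomous and analytic,'' \emph{Nonlinear
Anal.}, vol. 46, pp. 675--698, 2001.

\bibitem{ls} L. Lai and M. Song, ``On the diameter of subgradient sequences in
o-minimal structures,'' preprint, 2025.

\bibitem{lp} G. Li and T. K. Pong, ``Global convergence of splitting methods for
nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25,
pp. 2434--2460, 2015.

\bibitem{lycm} H. Lin, J. Yang, S. Chen, and S. Ma, ``Fixed-parameter ADMM for
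nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.

\bibitem{loi1} T. L. Loi, ``Thom stratifications for functions definable in
o-minimal structures on $(\R,+,\cdot)$,'' \emph{C. R. Acad. Sci. Paris S\'er. I},
vol. 324, pp. 1391--1394, 1997.

\bibitem{loi2} T. L. Loi, ``Verdier and strict Thom stratifications in o-minimal
structures,'' \emph{Illinois J. Math.}, vol. 42, pp. 347--356, 1998.

\bibitem{qmlm} J. Qiu, B. Ma, X. Li, and A. Milzarek, ``A KL-based analysis
framework with applications to non-descent optimization methods,'' preprint,
2024.

\bibitem{roc} R. T. Rockafellar, ``Monotone operators and the proximal point
algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, pp. 877--898, 1976.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}.
Berlin: Springer, 1998.

\bibitem{sjcz} T. Sun, H. Jiang, L. Cheng, and W. Zhu, ``A convergence framework
for inexact nonconvex and nonsmooth algorithms and its applications to several
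iterations,'' arXiv:1709.04072, 2017.

\bibitem{tad} V. B. Tadi\'c, ``Convergence and convergence rate of stochastic
gradient search in the case of multiple and non-isolated extrema,''
\emph{Stochastic Process. Appl.}, vol. 125, pp. 1715--1755, 2015.

\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM
for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.},
vol. 30, pp. 149--181, 2020.

\bibitem{wcx} F. Wang, W. Cao, and Z. Xu, ``Convergence of multi-block Bregman
ADMM for nonconvex composite problems,'' arXiv:1505.03063, 2015.

\bibitem{wxx} F. Wang, Z. Xu, and H.-K. Xu, ``Convergence of Bregman alternating
direction method with multipliers for nonconvex composite problems,''
arXiv:1410.8625, 2014.

\bibitem{wyz} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in
nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, pp. 29--63,
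2019.

\end{thebibliography}
\end{document}
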